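\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fr}{f_{\rm ret}}
\newcommand{\un}{u_{\rm noise}}
\newcommand{\ath}{\alpha_{\rm th}}

\title{Retrieval Phase Transitions in Continuous\\
Dense Associative Memory without Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short rigorous proof of the finite-temperature phase diagram of
Dense Associative Memory on the $N$-sphere with $M=e^{\alpha N}$ patterns.
Petrova, Polyachenko and State derived this diagram for the Gaussian (LSE)
and Epanechnikov (LSR) kernels by replica and saddle-point calculations. Our
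proof uses Laplace's method in one variable and one inequality for sums of
independent nonnegative variables. It gives a single formula for the critical
load, valid for both kernels and every fixed sharpness. Under the stability
criterion and Gaussian alignment law of the original work, we recover the
kernel-independent entropy, the capacity $1/2$, the LSE critical line, and
the LSR threshold below which retrieval is stable at every temperature. The
printed LSR critical line above that threshold is incorrect, and we prove the
corrected statement. The same proof covers the exact spherical alignment law.
\end{abstract}

\section{Introduction}

An associative memory recovers a stored pattern from a corrupted copy by
descending an energy landscape. With pairwise interactions, the number of
patterns that can be stored is proportional to the number of neurons $N$
\citep{hopfield,amit}. Dense Associative Memory (DAM) raises it to a power of
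$N$ \citep{krotov}, or to $M=e^{\alpha N}$ \citep{demircigil}. For continuous
states, exponential capacity is reached by the log-sum-exp (LSE) energy,
which underlies softmax attention \citep{ramsauer}, and by the compactly
supported log-sum-ReLU (LSR) energy \citep{hoover}.

\citet{pps}, hereafter PPS, asked how much of this capacity survives at
temperature $T$. They call retrieval stable when the free energy $\fr(T)$ of
one basin lies below the noise floor created by the other patterns, whose
alignments they take to be Gaussian. Their main result has three parts.
First, the basin entropy is $\frac12\ln(1-\phi^2)$ at alignment $\phi$,
whatever the kernel. Second, a sharp LSE kernel has the critical line
$\alpha_c(T)=\frac12[1-\fr(T)]^2$, so retrieval fails at high temperature for
every load. Third, an LSR kernel with parameter $b>1$ shares the value
$\alpha_c(0)=\frac12$, but retrieves at all temperatures when
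$\alpha<\frac12(1-1/b)^2$. The derivation uses the replica-symmetric ansatz,
Gardner's volume formula, and a heuristic Random Energy Model (REM)
calculation with two regimes for each kernel.

The REM description of the noise appears at zero temperature in \citet{lm},
who outline the usual proof: count the patterns at each alignment by first
and second moments, then optimize over the occupied range. Rigorous results
for the REM itself include \citet{op}. The closest later work is
\citet{pps2}, which treats LSE with the exact spherical law. It also splits
into two regimes, and controls one of them by a saddle point, a cutoff and a
variance estimate.

Our simplification is to decide stability without first computing the noise
floor. Stability says that a sum of $M$ independent terms $Y_\mu\ge0$ is at
most $1$. This is decided by the single number $M\,\E\min(Y_1,1)$, which is a
one-dimensional integral of the same kind as the basin partition function.
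Level counting, variance estimates and the split into regimes are then
unnecessary. The tools are classical. The truncated mean is the textbook test
for convergence of a series of independent nonnegative terms
\citep{kallenberg}, and its proof uses a generating function familiar from
the REM \citep{derrida,dm}. PPS already obtain the entropy by slicing the
sphere, and \citet{petrova} writes basin averages as one-dimensional
integrals for comparison with simulations.

Our contributions are: (i) a self-contained proof of the phase diagram
through one formula for $\alpha_c(T)$; (ii) a correction of the LSR line
above the threshold, Eq.~(39) of PPS, which does not follow from their noise
floor; and (iii) the phase boundary of the LSR Hamiltonian as literally
written, which is scaled differently from that noise floor and has no
retrieval above the threshold.

\paragraph{Paper outline.}
Section~\ref{sec:dam} defines the networks. Section~\ref{sec:stat} proves the
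two estimates and applies them to the basin and the noise.
Section~\ref{sec:trans} states and proves the phase diagram, and
Section~\ref{sec:concl} discusses its scope.

\section{Dense Associative Memory networks}\label{sec:dam}

This section writes both kernels in a common form.

The state $\bm x$ and the target pattern $\bm\xi$ lie on the sphere
$\|\bm x\|^2=N$ in $\mathbb R^N$, whose uniform probability measure is
$\sigma$. There are $M$ independent competing patterns $\bm\xi^\mu$, with
$N^{-1}\ln M\to\alpha>0$. The alignments are $\phi=\bm x\cdot\bm\xi/N$ and
$\phi^\mu=\bm x\cdot\bm\xi^\mu/N$. The competitors are either standard normal
vectors or uniform on the sphere. For any $\bm x$ chosen independently of
them, the $\phi^\mu$ are i.i.d., with the following density (up to
normalization) and rate function $I$:
\begin{align}
 &e^{-Nt^2/2}, & I(t)&=t^2/2; \tag{G}\\
 &(1-t^2)^{(N-3)/2}\ \text{ on }(-1,1), & I(t)&=-s(t). \tag{S}
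\end{align}
Here $s(t)=\frac12\ln(1-t^2)$ is the \emph{geometric entropy}, with
$s=-\infty$ for $|t|\ge1$. PPS compute the noise with the Gaussian law (G),
as an approximation to the spherical law (S).

For a sharpness $\lambda>0$, written $\beta_{\rm net}$ in PPS, the energy is
\begin{equation}\label{eq:H}
 H(\bm x)=-\frac1\lambda\ln\Big[e^{-\lambda Nu(\phi)}
 +\sum_{\mu=1}^M e^{-\lambda Nu(\phi^\mu)}\Big],
\end{equation}
where, with $[y]_+=\max(y,0)$ and $b>0$,
\begin{equation}
 u_{\rm LSE}(t)=1-t,\qquad u_{\rm LSR}(t)=-\frac1b\ln\,[1-b(1-t)]_+ .
\end{equation}
We regard LSE as the case $b=0$. For every $b\ge0$, the function $u$ is
convex, $e^{-u}$ is continuous, $u(1)=0$, and $u'(t)=-1/(1-b+bt)$ wherever
$u$ is finite. Put
\begin{equation}
 t_0=\begin{cases}1-1/b,&b>1,\\0,&b\le1,\end{cases}
 \qquad \ath=I(t_0).
\end{equation}
Then $u$ is finite on $(t_0,\infty)$ and $u(t_0)=u(0)\in(0,\infty]$.

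Two values of $\lambda$ occur for LSR in PPS. Their noise floor is computed
from the exponent $\alpha-\lambda u(t)-t^2/2$, and its stationarity condition
$\lambda=t(1-b+bt)$ is their Eq.~(29) when $\lambda=b$. Their Hamiltonian,
Eq.~(7), is instead \eqref{eq:H} with $\lambda=b/N$, once the regularizer
$\epsilon$ is set to zero as in their calculations. We call $\lambda=b/N$ the
\emph{literal scaling} and treat both cases. Unless this scaling is named,
$\lambda$ is fixed as $N\to\infty$.

\section{Statistical Mechanics of Retrieval}\label{sec:stat}

This section reduces both the basin and the noise to integrals over one
alignment.

\subsection{The Macroscopic Framework and Laplace's Method}

For $T>0$, the free energy density of the target basin and the noise energy
density are
\begin{equation}
 f_N=-\frac TN\ln\int e^{-Nu(\phi)/T}\dd\sigma(\bm x),\qquad
 U_N=-\frac1{\lambda N}\ln\sum_{\mu=1}^M e^{-\lambda Nu(\phi^\mu)},
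\end{equation}
where $U_N$ is evaluated at a state independent of the competitors. We use
the criterion of PPS, their Eq.~(22): retrieval is \emph{stable} if
$\Prob(f_N\le U_N)\to1$, and \emph{unstable} if this probability tends
to~$0$.

\begin{lemma}[Laplace's method]\label{lem:laplace}
Let $X$ have law {\rm(G)} or {\rm(S)}. Let $h:\mathbb R\to[0,\infty]$ have
$e^{-h}$ continuous, and let $g\ge0$ be bounded and measurable with
$D=\{g>0\}$ open. Then
\[
 -\frac1N\ln\E\big[g(X)e^{-Nh(X)}\big]\longrightarrow\inf_D\,(I+h).
\]
\end{lemma}

\begin{proof}
The density is proportional to $e^{-(N-c)I}$ with $c=0$ or $3$. Before
normalization, the expectation is $\int_D F^{N-4}w\,\dd t$, where
$F=e^{-I-h}$ is continuous and $w=g\,e^{-4h-(4-c)I}$ is integrable. Let
$R=\sup_DF$. If $R=0$, the integral vanishes. Otherwise, for $0<r<R$,
\[
 r^{N-4}\int_{D\cap\{F>r\}}w\;\le\;\int_DF^{N-4}w\;\le\;R^{N-4}\int w .
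\]
The integral on the left is positive, since $w>0$ on that nonempty open set.
So the $N$th root of the middle term tends to $R$. The normalizing constant
is the case $g=1$, $h=0$, where $R=1$.
\end{proof}

\subsection{Geometric Entropy and the Retrieval Basin}

Let $\langle\cdot\rangle$ denote the average under the basin measure,
proportional to $e^{-Nu(\phi)/T}\dd\sigma$, and let
$q=\|\langle\bm x\rangle\|^2/N$ be the self-overlap.

\begin{proposition}\label{prop:basin}
We have $f_N\to\fr(T)=\min_t\,[u(t)-Ts(t)]$. The unique minimizer is
\begin{equation}\label{eq:phi}
 \phi_T=\frac{(b-1)T+\sqrt{(b-1)^2T^2+4(1+bT)}}{2(1+bT)} .
\end{equation}
Under the basin measure $\phi\to\phi_T$ in probability, and $q\to\phi_T^2$.
The function $\fr$ is a continuous increasing bijection from $(0,\infty)$ to
$(0,u(0))$.
\end{proposition}

\begin{proof}
Under $\sigma$ the alignment $\phi$ has law (S), and $u\ge0$ on $[-1,1]$.
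Lemma~\ref{lem:laplace} with $g=1$ and $h=[u]_+/T$ gives the limit of $f_N$.

The function $u-Ts$ is strictly convex on the interval where it is finite and
diverges at both ends. Its minimizer therefore solves
$1/(1-b+bt)=Tt/(1-t^2)$. This forces $t>0$ and $(1+bT)t^2-(b-1)Tt-1=0$, which
is \eqref{eq:phi}. Taking for $g$ the indicator of $\{|t-\phi_T|>\delta\}$
shows that this event has exponentially small basin measure. The measure is
invariant under orthogonal maps fixing $\bm\xi$, so
$\langle\bm x\rangle=\langle\phi\rangle\bm\xi$ and
$q=\langle\phi\rangle^2\to\phi_T^2$.

As a minimum of affine functions of $T$, $\fr$ is concave and hence
continuous. It is strictly increasing because $s(\phi_T)<0$. The bounds
$0\le\fr\le u(t)-Ts(t)$, with $t$ near $1$, give $\fr\to0$ as $T\to0$. As
$T\to\infty$, \eqref{eq:phi} gives $\phi_T\to t_0$, and
$u(\phi_T)\le\fr\le u(0)$ gives $\fr\to u(0)$.
\end{proof}

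The first paragraph of the proof applies to any $u\ge0$ on $[-1,1]$ with
$e^{-u}$ continuous. The entropy $s$ is therefore the same for all kernels.
The relation $q=\langle\phi\rangle^2$, which replaces the replica
saddle-point equation, is exact at every $N$.

\subsection{Crosstalk as a Truncated Mean}\label{sec:noise}

We now find the load at which the noise reaches a given energy $v$. Define
\begin{equation}\label{eq:A}
 A(v)=\min_t\big\{I(t)+\lambda\,[u(t)-v]_+\big\}.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $v_N\to v$ be real numbers. Then $\Prob(v_N\le U_N)$ tends to $1$ if
$\alpha<A(v)$, and to $0$ if $\alpha>A(v)$. In the literal scaling, the same
holds with $\ath$ in place of $A(v)$.
\end{lemma}

\begin{proof}
Put $Y_\mu=e^{-\lambda N(u(\phi^\mu)-v_N)}$, $S=\sum_\mu Y_\mu$ and
$m=M\,\E\min(Y_1,1)$. The event in question is $S\le1$, and
\begin{equation}\label{eq:key}
 1-m\;\le\;\Prob(S\le1)\;\le\;e^{1-m/2}.
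\end{equation}
The lower bound follows from $\bm 1_{\{S>1\}}\le\sum_\mu\min(Y_\mu,1)$. For
the upper bound, independence and the inequality
$e^{-y}\le1-\frac12\min(y,1)$ for $y\ge0$ give
$\Prob(S\le1)\le\E e^{1-S}\le e\,(1-\frac m{2M})^M$.

Now $\min(Y_1,1)=e^{-\lambda N[u(\phi^1)-v_N]_+}$, and replacing $v_N$ by $v$
changes the exponent by at most $\lambda N|v_N-v|=o(N)$.
Lemma~\ref{lem:laplace} with $g=1$ and $h=\lambda[u-v]_+$ gives
$m=e^{N(\alpha-A(v))+o(N)}$, and \eqref{eq:key} proves the claim.

If $\lambda=b/N$, then $\min(Y_1,1)$ is within a bounded factor of
$g(\phi^1)$, where $g=e^{-b[u]_+}$. Lemma~\ref{lem:laplace} with $h=0$ and
$D=(1-1/b,\infty)$ gives $m=e^{N(\alpha-\ath)+o(N)}$.
\end{proof}

Two properties of $A$ are needed to read off the phase diagram.

\emph{The function $A$ is a continuous decreasing bijection from
$(-\infty,u(0))$ to $(\ath,\infty)$.} It is finite and nonincreasing. It is
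also convex, hence continuous, because the expression in \eqref{eq:A} is
jointly convex in $(t,v)$. The minimum is attained at some $t\ge t_0$. If
$v<u(0)=u(t_0)$, then either $I(t)>\ath$ or the second term is positive, so
$A(v)>\ath$. On the other hand, $A(v)\le I(u^{-1}(v))\to\ath$ as
$v\uparrow u(0)$. A convex nonincreasing function that does not attain its
infimum is strictly decreasing, and then tends to $\infty$ as $v\to-\infty$.

\emph{For $\theta>t_0$ with $I(\theta)<\infty$,}
\begin{equation}\label{eq:kink}
 A(u(\theta))=I(\theta)\qquad\text{whenever}\qquad
 I'(\theta)\le\lambda|u'(\theta)| .
\end{equation}
Indeed, the convex function of $t$ in \eqref{eq:A} then has left derivative
$I'(\theta)-\lambda|u'(\theta)|\le0$ and right derivative $I'(\theta)>0$ at
$\theta$. Under (G) with $\lambda\ge1$, which is the \emph{sharp-kernel
regime}, the condition holds on all of $(t_0,1]$, since $|u'|\ge1$ there.

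Applying Lemma~\ref{lem:noise} to constant sequences now identifies the noise
floor. In probability, $U_N\to\un$, where $\un=A^{-1}(\alpha)$ for
$\alpha>\ath$ and $\un=+\infty$ for $\alpha<\ath$.

\section{Retrieval Transition}\label{sec:trans}

The phase boundary is obtained by evaluating $A$ at the basin free energy.

\begin{theorem}\label{thm:main}
Consider either kernel and either alignment law, and let $T>0$.
\begin{enumerate}
\item[(a)] For fixed $\lambda>0$, retrieval is stable for
$\alpha<\alpha_c(T)$ and unstable for $\alpha>\alpha_c(T)$, where
\begin{equation}\label{eq:main}
 \alpha_c(T)=\min_t\big\{I(t)+\lambda\,[u(t)-\fr(T)]_+\big\}.
\end{equation}
\item[(b)] As $T$ runs from $0$ to $\infty$, $\alpha_c(T)$ decreases
continuously and strictly from $\alpha_c(0)=A(0)$ to $\ath$. Each load
strictly between these values has a unique, finite critical temperature. For
$\alpha\le\ath$, retrieval is stable at every temperature.
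\item[(c)] Under {\rm(G)} with $\lambda\ge1$, both kernels have
$\alpha_c(0)=\frac12$, and
\begin{equation}\label{eq:lines}
 \alpha_c^{\rm LSE}(T)=\frac12\big[1-\fr^{\rm LSE}(T)\big]^2,\qquad
 \alpha_c^{\rm LSR}(T)=\frac12
 \Big[1-\frac{1-e^{-b\fr^{\rm LSR}(T)}}{b}\Big]^2 .
\end{equation}
\item[(d)] For LSR in the literal scaling, retrieval is stable at every
temperature if $\alpha<\ath$, and unstable at every temperature if
$\alpha>\ath$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (d) are Lemma~\ref{lem:noise} with $v_N=f_N$. For (b), compose
the increasing bijection $\fr$ with the decreasing bijection $A$. For (c),
apply \eqref{eq:kink} at $\theta=1$ and at $\theta=u^{-1}(\fr)\in(t_0,1)$.
\end{proof}

The transition in (a) is first order. By \eqref{eq:H}, $H/N$ is within
$\ln2/(\lambda N)$ of $\min(u(\phi),U_N)$. Typical states of alignment $t$
therefore have the free energy profile $\min(u(t),\un)-Ts(t)$. Its two
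branches have minima $\fr$ at $t=\phi_T$ and $\un$ at $t=0$, so the global
minimizer jumps from $\phi_T>0$ to $0$ on the line \eqref{eq:main}.

\subsection{LSE Retrieval Transition}

For $b=0$, Proposition~\ref{prop:basin} gives
\[
 \phi_T=\tfrac12\big(\sqrt{T^2+4}-T\big),\qquad
 \fr^{\rm LSE}(T)=1-\phi_T-\tfrac T2\ln(1-\phi_T^2).
\]
Together with \eqref{eq:lines}, these are Eqs.~(33)--(35) of PPS. Since
$\ath=0$, every positive load is unstable at high temperature.

Under (G), for any $\lambda>0$ and $\theta>0$, the minimum defining
$A(1-\theta)$ is at $t=\min(\theta,\lambda)$. Its value is $\theta^2/2$ for
$\theta\le\lambda$ and $\lambda\theta-\lambda^2/2$ otherwise. Inverting gives
the load-limited and kernel-limited noise floors of PPS:
\[
 \un=\begin{cases}1-\sqrt{2\alpha},&\sqrt{2\alpha}\le\lambda,\\
 1-\alpha/\lambda-\lambda/2,&\sqrt{2\alpha}\ge\lambda.\end{cases}
\]

\subsection{LSR Retrieval Transition}

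Let $b>1$ and take the law (G). The quadratic defining $\phi_T$ is Eq.~(37)
of PPS in the variable $y=1-t$, and $\ath=\frac12(1-1/b)^2$ is their support
threshold. In both scalings, retrieval below $\ath$ is stable at all
temperatures. In fact the noise is absent with high probability, since a
union bound and Lemma~\ref{lem:laplace} give
\begin{equation}\label{eq:empty}
 \Prob(\phi^\mu>t_0\text{ for some }\mu)\le e^{-N(\ath-\alpha)+o(N)} .
\end{equation}

For $\lambda=b$ and $\ath<\alpha\le\frac12$, \eqref{eq:kink} gives
$\un=u_{\rm LSR}(\sqrt{2\alpha})$, which is their Eq.~(30). Equating it with
$\fr^{\rm LSR}$ yields the second line in \eqref{eq:lines}. Their Eq.~(39)
reads $\frac12[1-\fr^{\rm LSR}]^2$ instead, which results from equating
$\fr^{\rm LSR}$ with the \emph{LSE} noise floor. The two lines agree to first
order as $\fr\to0$. However, $1-e^{-bf}<bf$ for $f>0$, so the printed line is
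strictly too low whenever $0<\fr\le1$. In particular, the critical
temperature diverges as $\alpha\downarrow\ath$, whereas their Fig.~1 shows a
finite limit.

The printed line also fails in the literal scaling. By part (d), the boundary
there is the vertical line $\alpha=\ath$, and the capacity approaches
$\frac12$ only as $b\to\infty$.

\subsection{Spherical Patterns and Monte Carlo Dynamics}

We record two consequences that are not needed for Theorem~\ref{thm:main}.

Under (S), the LSR threshold is $\ath=-\frac12\ln[1-(1-1/b)^2]$. For LSE, put
$\theta=1-\fr(T)$. If $\theta/(1-\theta^2)\le\lambda$, then \eqref{eq:kink}
gives $\alpha_c=-\frac12\ln(1-\theta^2)$. Otherwise the minimizer in
\eqref{eq:main} lies to the left of $\theta$. It then minimizes the convex
function $\lambda u-s$, so $\alpha_c=\lambda[\fr(1/\lambda)-\fr(T)]$. This is
the equal-depth curve of \citet{pps2}, and at $T=0$ it is the spherical
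capacity of \citet{lm}, about $0.623$ for $\lambda=1$.

For LSR with $\alpha<\ath$, under either law and either scaling, perfect
retrieval also holds dynamically. Run two Metropolis chains, one with energy
$Nu(\phi)$ and one with the full energy $H$. Give them the same initial
state, with $\phi>t_0$, and the same random numbers, all independent of the
competitors. The initial state and the first $L$ proposals of the first chain
are then independent of the competitors. By \eqref{eq:empty}, $H=Nu(\phi)$ at
all these points, except with probability at most
$(L+1)e^{-N(\ath-\alpha)+o(N)}$. When the energies agree at these points, the
chains coincide for $L$ steps, by induction. So for any $\gamma<\ath-\alpha$
and any $T$, with high probability the network runs for $e^{\gamma N}$ steps
exactly as if it stored only the target.

\section{Conclusion}\label{sec:concl}

The phase diagram of continuous DAM follows from Laplace's method and
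inequality \eqref{eq:key}. The sphere fixes the entropy, the kernel fixes
$u$, and the pattern law fixes $I$. The difference between LSE and LSR is the
value of the limit $\alpha_c(\infty)=I(t_0)$, which is positive exactly when
the kernel vanishes on a neighborhood of zero alignment.

Two limits of scope are shared with the original result. First, the constant
$\frac12$ belongs to the law (G); the theorem gives the constants for
spherical patterns separately. Second, stability is a comparison of the basin
free energy with the noise floor at a typical state. Apart from the
sub-threshold LSR result above, we prove nothing about how long a retrieval
state lasts. For LSE, \citet{pps2} argue that it persists metastably beyond
$\alpha_c(T)$, up to a spinodal line.

\section*{Impact Statement}

This paper simplifies and corrects a theoretical analysis of associative
memory. It uses no data or experiments, and we see no direct societal
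consequences.

\end{document}
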